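# Positional Dominance as a Tool for Separating Electoral Control Types, with Applications to Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the 44 standard types of electoral control, 322 pairs take the same inputs. Seven of those pairs collapse, that is, are the same decision problem, under every voting rule. Further collapses have so far been ruled out one voting rule at a time, because the known axiomatic separations do not reach pairs of partition types that share a goal. We show that one condition, respecting positional dominance, separates 314 of the 322 pairs. We then determine the collapses of every scoring rule whose vectors are nonincreasing and nonconstant. Exactly two such rules have an eighth collapse: veto, and the rule that differs from veto only by using plurality on three candidates. For the pure rules in this class we also determine all containments: each one other than veto has only the containments that hold under every voting rule. Finally, if ties are broken by a fixed order, every scoring rule in the class has 62 collapsing pairs and 260 incomparable pairs.

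## 1 Introduction

Bartholdi, Tovey, and Trick [1] asked whether the chair of an election can make a chosen candidate win by adding, deleting, or partitioning candidates or voters. Hemaspaandra, Hemaspaandra, and Rothe [9] added the goal of making a candidate lose, along with two ways of treating first-round ties. The resulting 44 control types were studied as separate problems until Hemaspaandra, Hemaspaandra, and Menton [8] found that seven pairs of them coincide under every voting rule.

That discovery raised the question of how many other coincidences are hidden in the rules that people study. Carleton et al. [3] answered it for plurality, which has none, for veto, which has one, and for approval, which has fourteen. They later treated the corresponding search problems [4].

Chavrimootoo et al. [5] proposed deriving separations from axioms. Their theorems compare types with opposite goals and types that add or delete. They do not separate any of the 132 pairs of partition types with the same goal, and all the collapses just mentioned lie among those pairs. Chavrimootoo et al. separated such pairs by computer search for seven more systems, and they asked for necessary and sufficient conditions for partition types to collapse.

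We answer that question for scoring rules. Throughout, scoring vectors are nonincreasing and nonconstant.

Our first result is axiomatic. Under every rule that respects positional dominance, 314 of the 322 compatible pairs separate (Theorem 1 and Corollary 1). This covers all scoring rules, their lexicographic combinations, and Bucklin voting. The number 314 is optimal, since the one undecided pair collapses under veto. We then show that exactly two scoring rules collapse that pair (Theorem 2).

Next we determine how the pairs separate. If a scoring rule departs from veto for even one number $m\ge 31$ of candidates, then it has only the containments that every voting rule has (Theorem 3). This gives a dichotomy for pure scoring rules (Corollary 2): veto has its own table of relationships, and all the others share the table of plurality. Breaking ties by a fixed order removes even this exception (Theorem 4).

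Pure scoring rules are an established setting for dichotomy theorems about complexity [2,10]. Our dichotomy is about the problems as sets, so it needs no complexity assumption and allows arbitrary real scores. Among scoring rules, to our knowledge, only plurality and veto had been classified before [3].

Our main tool for candidate partitions is a form of Saari's theorem that every positional system can reproduce the outcomes of the Borda count [12]. Voter partitions need a different tool, since the balanced electorates used to simulate Borda are very easy to split. We construct electorates in which one candidate wins a part of every voter partition and yet loses a small subelection. No proof relies on a computer search.

## 2 Preliminaries

### 2.1 Elections and Electoral Control

An election $(C,V)$ consists of a finite candidate set $C$ and a finite multiset $V$ of linear orders over $C$. We write the vote $a>b>p$ as $abp$. We write $V+W$ for multiset union and $kV$ for $k$ copies of $V$. For $S\subseteq C$, the election $(S,V)$ uses the votes restricted to $S$. A voting rule $\mathcal E$ maps $(C,V)$ to a winner set $\mathcal E(C,V)\subseteq C$. Candidate $a$ *beats* $b$ if more than half of the votes rank $a$ above $b$, and *ties* $b$ if exactly half do.

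We use the control types of [3,5,8]. Each instance names a focus candidate $p$.

**Definition 1.** There are eleven control actions. Five are nonpartition actions:

- adding at most $k$ candidates from a given pool (AC), or any number of them (UAC);
- adding at most $k$ votes from a given pool (AV);
- deleting at most $k$ candidates other than $p$ (DC), or at most $k$ votes (DV).

The others use a partition, in which either part may be empty.

- In PV, the chair partitions $V$ into $(V_1,V_2)$. The survivors of $(C,V_1)$ and $(C,V_2)$ are the finalists.
- In RPC, the chair partitions $C$ into $(C_1,C_2)$. The survivors of $(C_1,V)$ and $(C_2,V)$ are the finalists.
- In PC, the chair partitions $C$ into $(C_1,C_2)$. The survivors of $(C_1,V)$ and all members of $C_2$ are the finalists.

Each of these three has two versions. Under TP all winners of a subelection survive, and under TE only a unique winner survives. If $F$ is the set of finalists, the outcome is $\mathcal E(F,V)$.

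For an action $A$, the constructive type CC-$A$-NUW is the set of instances in which $p$ can be made a winner. The destructive type DC-$A$-NUW is the set in which $p$ can be kept from being a winner. Replacing "a winner" by "the unique winner" gives CC-$A$-UW and DC-$A$-UW.

### 2.2 Separations, Collapses, and Containments

Two types are *compatible* if they take the same inputs. The compatibility groups are UAC (Group 1), AC (Group 2), AV (Group 3), DC with DV (Group 4), and the 24 partition types (Group 5). They contain 322 pairs, and we compare only such pairs. Under a given rule, a pair *collapses* if its two sets are equal and *separates* otherwise. It is *incomparable* if neither set contains the other.

The following hold under every voting rule.

1. CC-$A$-UW $\subseteq$ CC-$A$-NUW and DC-$A$-NUW $\subseteq$ DC-$A$-UW, for each action $A$.
2. The four destructive PC-TE and RPC-TE types are equal, and DC-PC-TP-NUW $=$ DC-RPC-TP-NUW [8].
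3. DC-PC-TP-UW and DC-RPC-TP-UW are contained in DC-RPC-TE-NUW [3].

We call a containment or collapse *universal* if it follows from these. A rule that has only the universal containments has 7 collapsing pairs, 38 strict containments, and 277 incomparable pairs.

By item 1, showing CC-$A$-UW $\not\subseteq$ CC-$B$-NUW refutes all four containments of a constructive $A$ type in a constructive $B$ type. Showing DC-$A$-NUW $\not\subseteq$ DC-$B$-UW does the same for destructive types. We use this without further comment.

### 2.3 Positional Dominance and Scoring Rules

In an election with $m$ candidates, let $N_t(c)$ be the number of votes that rank $c$ among the top $t$. For distinct candidates, $a$ *weakly dominates* $b$ if $N_t(a)\ge N_t(b)$ for all $1\le t<m$. It *strictly dominates* $b$ if all these inequalities are strict. This way of comparing candidates is classical; see [6,7].

**Definition 2.** A voting rule *respects positional dominance* if, in every election with at least one candidate,

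1. some candidate wins,
2. no strictly dominated candidate wins, and
3. every candidate that weakly dominates a winner also wins.

Under such a rule, a candidate that weakly dominates all others wins, and one that strictly dominates all others wins uniquely. Two-candidate elections are decided by majority, with both candidates winning a tie. If there are no votes, everyone wins.

A *scoring rule* has, for each $m\ge2$, a real vector $s^m=(s_1,\dots,s_m)$ with $s_1\ge\dots\ge s_m$ and $s_1>s_m$. Position $j$ in a vote earns $s_j$ points, and the candidates with the most points win. A lone candidate always wins. The rule is *pure* [2] if each $s^{m+1}$ arises from $s^m$ by inserting one entry.

The score of $c$ is $\|V\|s_m+\sum_{t<m}(s_t-s_{t+1})N_t(c)$, so scoring rules respect positional dominance. So do rules that compare several such scores lexicographically. So does Bucklin, which maximizes $N_t$ for the least $t$ at which some count exceeds $\|V\|/2$. (If no $t<m$ qualifies, all candidates have the same counts and all win.)

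It is convenient to replace scores by *penalties* $d_j=(s_1-s_j)/(s_1-s_m)$. The vector $d^m$ satisfies $0=d_1\le\dots\le d_m=1$, and the candidates with the least total penalty win. The *veto vector* is $(0,\dots,0,1)$ and the *plurality vector* is $(0,1,\dots,1)$. Thus $d^m$ differs from the veto vector exactly when $d_{m-1}>0$.

Because we require $s_1>s_m$, our $k$-approval and $k$-veto rules approve and veto $\min(k,m-1)$ candidates, respectively. The requirement matters. If $s^2$ were constant, the partition $(C-\{p\},\{p\})$ would put every instance in both CC-PC-TE-NUW and CC-RPC-TE-NUW.

## 3 Axiomatic Results

We first show that a rule respecting positional dominance can be made to act like the Borda count on all candidate subsets at once. For scoring rules, part 1 of the following lemma is essentially due to Saari [12]. We give a direct proof in the style of McGarvey [11].

**Lemma 1.** *Let $\|C\|=m\ge2$, and let $w:C\times C\to\mathbb Z$ satisfy $w(a,b)=-w(b,a)$. For $c\in S\subseteq C$, put $B_S(c)=\sum_{y\in S}w(c,y)$. There is a collection $V_w$, containing every linear order over $C$, such that the following hold under each rule that respects positional dominance.*

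1. *For each nonempty $S\subseteq C$, the winners of $(S,V_w)$ are the maximizers of $B_S$. More precisely, in $(S,V_w)$, for $1\le t<\|S\|$,*
$$N_t(c)-N_t(c')=\frac{(m-1)!}{\|S\|-1}\,\bigl(B_S(c)-B_S(c')\bigr).$$
2. *For all distinct $x,y\in C$, some partition of $V_w$ has $x$ as the unique winner of one part and $y$ as the unique winner of the other.*

*Proof.* Let $U$ contain each linear order over $C$ once. In $(S,U)$ all candidates have the same counts. Obtain $U_{ab}$ from $U$ by swapping $a$ and $b$ in each of the $(m-1)!$ votes that rank $b$ immediately above $a$.

If $S$ omits $a$ or $b$, these swaps do not change the restricted votes. Otherwise, regard $ba$ as a single item. Among the affected votes restricted to $S$, this item takes each of its $\|S\|-1$ possible positions equally often. A swap at positions $t$ and $t+1$ raises $N_t(a)$ by one, lowers $N_t(b)$ by one, and changes no other count. So for every $t$, the swaps move $(m-1)!/(\|S\|-1)$ from $N_t(b)$ to $N_t(a)$.

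Let $V_0$ consist of $w(a,b)$ copies of $U_{ab}$ for each pair with $w(a,b)>0$. Put $V_w=V_0+kU$, where $k=\|V_0\|+1$. The displayed formula follows by summing, and Definition 2 then gives the winners.

For part 2, let $H$ be the half of $U$ that ranks $x$ above $y$. In $H$, each $c\notin\{x,y\}$ has $N_t(c)=t(m-1)!/2$. Candidate $x$ has position $j$ in $(m-j)(m-2)!$ votes of $H$, so for $t<m$,
$$N_t(x)=\frac{t(2m-t-1)(m-2)!}{2}>\frac{t(m-1)!}{2}.$$
Also $N_t(x)+N_t(y)=t(m-1)!$. Hence $x$ strictly dominates all others in $H$, and so also in $V_0+kH$. By symmetry, $y$ strictly dominates all others in $k(U-H)$. ∎

Three families of containments $\mathcal T_1\subseteq\mathcal T_2$ between distinct types will need separate treatment. In each, both winner models are allowed on both sides.

- **(X1)** $\mathcal T_1$ is a CC-PV-TP type and $\mathcal T_2$ is a CC-PV-TE type.
- **(X2)** $\mathcal T_1$ is a destructive candidate-partition type and $\mathcal T_2$ is a DC-PV-TP type.
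- **(X3)** $\mathcal T_1$ is a destructive partition type and $\mathcal T_2$ is a DC-PV-TE type.

**Theorem 1.** *Let $\mathcal E$ respect positional dominance. Every containment between two compatible control types that holds under $\mathcal E$ is universal or belongs to (X1), (X2), or (X3).*

*Proof.* We use the elections in Table 1, each built by Lemma 1. An entry $a\to b:k$ means $w(a,b)=k$. The candidates are those named in the row, and unlisted pairs have weight 0.

**Table 1.** Weights for the proof of Theorem 1.

| Election | Weights |
|---|---|
| $E_1$ | $a\to p:1,\ b\to p:1$ |
| $E_2$ | $p\to z:3,\ y\to z:3,\ z\to x:1,\ x\to p:1,\ x\to y:1,\ y\to p:1$ |
| $E_3$ | $p\to x:1,\ p\to z:1,\ x\to y:1,\ y\to p:2,\ x\to z:4,\ y\to z:7$ |
| $E_4(\tau)$ | $u\to v:4,\ x\to u:2,\ y\to u:2,\ v\to x:1,\ v\to y:1,\ p\to x:2,\ p\to y:2,\ u\to p:5,\ v\to p:5,\ u\to z:5,\ z\to p:\tau$ |
| $E_5$ | $p\to x:1,\ p\to y:1,\ x\to y:3$ |
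| $E_6$ | $p\to u:2,\ p\to v:2,\ x\to u:1,\ x\to v:1,\ u\to v:6$ |
| $E_7$ | $a\to p:1,\ a\to z:1,\ p\to z:1$ |
| $E_8$ | $a\to b:3,\ b\to c:1,\ c\to a:1$ |

Cases 1 and 2 follow [5]. In both, any pool is empty and any limit $k$ is 0.

**Case 1: Opposite goals.** With the single vote $ab$, every action leaves $a$ as the unique winner. So with focus $a$ the instance lies in every constructive type of its group and in no destructive one. With focus $b$ the reverse holds.

**Case 2: The two winner models.** Take the votes $ab,ba$ and focus $a$. For each nonpartition action, this shows that both containments between the winner models are strict.

Every partition of this election sends both candidates or neither to the final. Under TP it always sends both, and the partitions $(\{a\},\{b\})$ and $(\{ab\},\{ba\})$ send both under TE as well. Hence the instance lies in every constructive NUW partition type and in no constructive UW one. It also lies in DC-PV-TP-UW but not in DC-PV-TP-NUW.

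Cases 1 and 2 settle Groups 1–3.

**Case 3: Deleting candidates versus deleting voters.** Four noncontainments complete Group 4.

*CC-DC-UW $\not\subseteq$ CC-DV-NUW.* As in [5], take the votes $ab,ab$, focus $b$, and $k=1$. Deleting $a$ succeeds, and deleting a vote does not.

*DC-DV-NUW $\not\subseteq$ DC-DC-UW.* Take the votes $ab,ab,ba$, focus $a$, and $k=2$. Deleting the first two votes makes $a$ lose. With all three votes, $a$ wins uniquely whether or not $b$ is deleted.

*DC-DC-NUW $\not\subseteq$ DC-DV-UW.* Take $E_8$, focus $a$, and $k=1$. Deleting $b$ makes $a$ lose. The $B_C$ values of $a,b,c$ are $2,-2,0$, so by Lemma 1 each count of $a$ exceeds the corresponding count of either rival by at least 2. Thus $a$ still wins uniquely after one vote is deleted.

*CC-DV-UW $\not\subseteq$ CC-DC-NUW.* Take every linear order over $\{a,b,c,e,p\}$ once, one more copy of $pbcea$, and two more copies of $abcep$. Let the focus be $p$ and $k=3$. Deleting all three copies of $abcep$ leaves $p$ strictly dominating everyone. Deleting at most three candidates leaves at least one rival. The remaining rival ranked highest in $abcep$ gains at least 2 in every count from the three extra votes, while $p$ gains 1. So $p$ loses.

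**Case 4: Constructive candidate partitions.** We must compare PC-TE, PC-TP, RPC-TE, and RPC-TP in all twelve directions.

*No TE type is contained in a TP type.* In $E_1$, candidates $a$ and $b$ tie. Under TE the partition $(\{a,b\},\{p\})$ makes $p$ the only finalist. But every set containing $a$ or $b$ has all its winners in $\{a,b\}$. So under TP one of them reaches the final, and $p$ loses.

For the next two claims, note that every nonempty candidate subset of $E_2$ and of $E_3$ has a unique winner, so TE and TP agree there. Pairs are decided by the arrows, and the larger sets have the following winners.

| | $\{p,x,y\}$ | $\{p,x,z\}$ | $\{p,y,z\}$ | $\{x,y,z\}$ | $\{p,x,y,z\}$ |
|---|---|---|---|---|---|
| $E_2$ | $x$ | $p$ | $y$ | $y$ | $y$ |
| $E_3$ | $y$ | $x$ | $y$ | $y$ | $y$ |

*No PC type is contained in an RPC type.* In $E_2$, PC with $C_1=\{x,y\}$ gives the final $\{p,x,z\}$, which $p$ wins. Under RPC, $p$ survives only if its part is $\{p\}$, $\{p,z\}$, or $\{p,x,z\}$. The other part is then won by $y$, $x$, or $y$, respectively, and that candidate beats $p$.

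*No RPC type is contained in a PC type.* In $E_3$, RPC with $(\{p,z\},\{x,y\})$ gives the final $\{p,x\}$, which $p$ wins. Candidate $p$ wins no set of three or more candidates. A successful PC partition would therefore need $\|C_1\|\ge3$ and $p\notin C_1$. But then the final is $\{p,y\}$, which $p$ loses.

*Under either partition method, no TP type is contained in a TE type.* Consider $E_4(\tau)$ with $\tau\in\{0,1\}$. If $S$ contains $p$ and at least one of $u,v$, then $B_S(p)\le4-5<0$. The values of $B_S$ sum to zero, so $p$ loses $S$. Hence a partition that makes $p$ win must put $u$ and $v$ together in a first-round subelection $R$ that omits $p$.

If $z\notin R$ and $R$ contains $j$ of the candidates $x,y$, then $B_R(u)=4-2j$ and $B_R(v)=j-4$, and each of those $j$ candidates has value 1. Adding $z$ raises the value of $u$ by 5, gives $z$ the value $-5$, and changes nothing else. So $u$ wins $R$ uniquely unless $R=\{u,v,x,y\}$, whose winners are $x$ and $y$.

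The only partition that can succeed is therefore $(\{u,v,x,y\},\{p,z\})$, up to order in the case of RPC. Note that $p$ uniquely wins $\{p,z,x,y\}$, where the values are $4-\tau,\tau,-2,-2$.

- For PC, take $\tau=1$. Under TP the final is $\{p,z,x,y\}$. Under TE it is $\{p,z\}$, which $p$ loses.
- For RPC, take $\tau=0$, so that $p$ and $z$ tie. Under TP the final is again $\{p,z,x,y\}$. Under TE, $p$ is eliminated.

**Case 5: Destructive candidate partitions.** These eight types form at most four distinct sets, with DC-PC-TP-UW and DC-RPC-TP-UW lying between the other two. Every nonuniversal containment among them would make these middle two comparable. We show that they are not.

In $E_5$, candidates $p$ and $x$ both win $C$, so PC with $C_1=\emptyset$ keeps $p$ from winning uniquely. Under RPC-TP, $p$ always survives and meets at most one other finalist, whom it beats. Thus DC-PC-TP-UW $\not\subseteq$ DC-RPC-TP-UW.

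In $E_6$, candidate $p$ wins every set that contains it, and does so uniquely except in $\{p,x\}$ and $\{p,u,v\}$. RPC with $(\{p,u\},\{x,v\})$ gives the tied final $\{p,x\}$. Under PC-TP, a tied final would require the set of losers of $C_1$ to be $\{u,v\}$ or $\{x\}$.

- It is not $\{u,v\}$, because $u$ is a winner of $\{u,v\}$, $\{p,u,v\}$, and $\{x,u,v\}$, while in $C$ candidate $x$ also loses.
- It is not $\{x\}$, because $x$ wins each set of at most two candidates that contains it, and each larger set containing $x$ has a unique winner.

Thus DC-RPC-TP-UW $\not\subseteq$ DC-PC-TP-UW.

**Case 6: Voter partitions versus candidate partitions.** In $E_7$, candidate $a$ uniquely wins every set that contains it, so it wins uniquely after every candidate partition. By Lemma 1, some voter partition has the unique winners $p$ and $z$, and $p$ then wins the final uniquely. Use focus $p$ for the constructive types and focus $a$ for the destructive ones. It follows that no PV type is contained in a candidate-partition type with the same goal.

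For the constructive converse, obtain $E_8'$ from $E_8$ by inserting a new candidate $p$ immediately below $c$ in every vote. Thus $p$ is a clone of $c$ [13]. Under all four candidate-partition actions, $(\{a,b,c\},\{p\})$ gives the final $\{a,p\}$, and $p$ beats $a$.

In either part of a voter partition of $E_8'$, candidate $c$ weakly dominates $p$. So any set $F$ of finalists that contains $p$ also contains $c$. All orders of $\{a,b,c\}$ occur, so for each $t<\|F\|$ some vote restricted to $F$ has $c$ in position $t$ and $p$ in position $t+1$. Hence $c$ strictly dominates $p$ in the final, and $p$ loses.

The destructive converses belong to (X2) and (X3).

**Case 7: PV-TE versus PV-TP.** We show that no PV-TE type is contained in a PV-TP type with the same goal.

For the constructive goal, take $pab$, $pba$, and five copies each of $abp$ and $bap$. Under TE, separating the first two votes from the other ten makes $p$ the only finalist. Now take any partition under TP. One part has at least five of those ten votes. In that part, $a$ or $b$ has $N_1\ge3$ and $N_2\ge5$, while both counts of $p$ are at most 2. So $p$ loses that part, and $a$ or $b$ is a finalist. Either one strictly dominates $p$ in the final.

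For the destructive goal, take $pab,apb,pba,bpa$. In the first two votes $p$ has the same counts as $a$, and in the last two it has the same counts as $b$. Splitting the votes this way eliminates $p$ under TE. On the other hand, $p$ is in the top two of every vote, and each rival has just one first place. So $p$ weakly dominates both rivals in whichever part contains $pab$, and it always survives under TP. It strictly dominates all others in every final that contains it.

Every nonuniversal containment not refuted above belongs to (X1), (X2), or (X3). ∎

**Corollary 1.** *If $\mathcal E$ respects positional dominance, then the only nonuniversal collapse it can have is* DC-PV-TE-UW $=$ DC-PV-TE-NUW. *In particular, at least 314 of the 322 pairs separate.*

*Proof.* By Theorem 1, one direction of a nonuniversal collapse lies in (X1), (X2), or (X3). The reverse direction must be universal or lie in one of those families too. This happens only when both types are DC-PV-TE types. ∎

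## 4 Results for Scoring Rules

In this section we first decide the one remaining collapse. We then turn to the families (X1)–(X3), and finally to tie-breaking.

### 4.1 A Complete Characterization of the Collapses

We need a way to certify that a candidate survives every voter partition. Fix a penalty vector, and let $d_v(c)$ be the penalty that vote $v$ gives to $c$. Call $p$ *secure* in $V$ if for all $x,y\ne p$, not necessarily distinct,
$$\sum_{v\in V}\Bigl(\min\{d_v(x),d_v(y)\}-d_v(p)\Bigr)>0 .$$
These are finitely many strict linear inequalities. So if $p$ is secure in $V$ and $W$ is any fixed collection of votes, then $p$ is secure in $kV+W$ for all large $k$.

**Lemma 2.** *If $p$ is secure in $V$, then $p$ uniquely wins $(C,V)$ and uniquely wins at least one part of every partition of $V$.*

*Proof.* The first claim is the case $x=y$. If $p$ wins neither part uniquely, then some $x\neq p$ has no more penalty than $p$ on $V_1$, and some $y\neq p$ has no more penalty than $p$ on $V_2$. For this pair the displayed sum is at most 0. ∎

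**Theorem 2.** *A scoring rule has a nonuniversal collapse if and only if $d^m$ is the veto vector for every $m\ge4$ and $d^3$ is the veto vector or the plurality vector. In that case its only nonuniversal collapse is* DC-PV-TE-UW $=$ DC-PV-TE-NUW.

*Proof.* By Corollary 1, we need only decide whether some instance lies in DC-PV-TE-UW but not in DC-PV-TE-NUW. In such an instance, $p$ uniquely wins a part of every voter partition, and $p$ ties some candidate $q$.

**The two listed rules have no such instance.** With one candidate there is no $q$. With two tied candidates, the partition $(V,\emptyset)$ eliminates $p$.

Suppose $m\ge3$ and $d^m$ is the veto vector. Fix $a\ne p$, and let $V_1$ be the votes that rank $a$ last. In $V_1$, every candidate other than $a$ has penalty 0. In $V-V_1$, candidate $a$ has penalty 0. So $p$ wins neither part uniquely.

Suppose $C=\{p,q,r\}$ and $d^3$ is the plurality vector. Since $p$ ties $q$, it is first in at most half of the votes, so $N_1(p)\le N_1(q)+N_1(r)$. Let $V_1$ consist of all votes headed by $q$ and $\min\{N_1(p),N_1(q)\}$ votes headed by $p$. Then $q$ does at least as well as $p$ in $V_1$, and $r$ does at least as well as $p$ in $V-V_1$.

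**Every other rule has such an instance.** Some vector $d=d^m$ with $m\geq 3$ falls under one of the three cases below. In each case we give an election in which

- $p$ ties $q$ and beats every other candidate,
- $p$ uniquely wins a part of every voter partition, and
- $q$ uniquely wins some subcollection of the votes.

Under PV-TE, $p$ is then always a final winner, and one partition gives the tied final $\{p,q\}$.

**Case 1: $0<d_2<1$.** Use two votes, one with $p$ first and $q$ last, and one beginning with $qp$. Separately, they are won uniquely by $p$ and by $q$. Together, they give penalty $d_2$ to $p$, penalty 1 to $q$, and at least $2d_2$ to everyone else, so $p$ wins uniquely.

**Case 2: $d_2=1$ and $m\ge4$.** This is the plurality vector. Use three votes headed by $p$ and three votes beginning with $qp$, $rqp$, and $r'qp$, where $r$ and $r'$ are two further candidates. Some part of each partition has two of $p$'s first places, and no rival has more than one. The fourth vote alone elects $q$.

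**Case 3: $d_2=0<d_{m-1}$.** Let $L_c$ contain each vote headed by $c$ once, and let $M$ consist of $\|L_p\|$ votes beginning with $qp$. In $L_p+M$, candidate $p$ has penalty 0. Any two rivals occupy the last two positions of some vote in $L_p$, so $p$ is secure there. For large $k$, it is therefore secure in $k(L_p+M)+L_p+L_q$, and Lemma 2 applies. In this election $p$ ties $q$ and beats everyone else, and $q$ uniquely wins $L_q$. ∎

The collapse under veto itself is due to Carleton et al. [3]. Theorem 2 shows how isolated their example is.

### 4.2 Containments

To refute (X1)–(X3), we need secure candidates that lose small subelections. The following construction embeds a small election in a large one so that a chosen candidate becomes secure.

Let $K$ be a set of $h+1$ candidates containing $p$, where $h\in\{1,2\}$. Let $Q$ be a collection of votes over $K$ in which $p$ is first in a fraction $\theta>5/12$ of the votes. Assume that all orders of $K-\{p\}$ are equally frequent among the votes headed by $p$. Let $C\supseteq K$ have $n\ge31$ candidates, and call the members of $C-K$ *outsiders*.

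Generate a random vote over $C$ by first drawing a vote $\rho$ uniformly from $Q$.

- If $p$ heads $\rho$, rank $p$ first and all other candidates in uniformly random order. Call this a *lead vote*.
- Otherwise, order the outsiders uniformly at random and insert $\rho$ as a contiguous block. Put the block at the top with probability $1/2$, and just after the first $h$ outsiders with probability $1/2$. Call this a *block vote*.

All probabilities are rational, so some finite collection $Q^*$ has exactly this distribution.

**Lemma 3.** *Restricted to $K$, the votes of $Q^*$ occur in the same proportions as those of $Q$. In $Q^*$, candidate $p$ beats every outsider. Moreover, $p$ is secure in $Q^*$ for every vector $0=d_1\le\dots\le d_n$ with $d_{n-1}>0$.*

*Proof.* The first claim holds by construction. A given outsider is above $p$ with probability at most $h/(2(n-h-1))<1/2$, which gives the second.

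Fix $x,y\ne p$. Put $D=d_{2h+1}$ and $g(v)=\min\{d_v(x),d_v(y)\}-d_v(p)$. We must show that $g$ has positive mean.

In a lead vote, $p$ has penalty 0. The probability that $x$ or $y$ lies in positions $2,\dots,2h$ is at most $6/(n-1)\le1/5$. So the mean of $g$ over lead votes is at least $4D/5$. That mean is also strictly positive, since $x$ and $y$ sometimes both lie within the last two positions.

If the block is at the top, then $g\ge-d_{h+1}$. Otherwise the block occupies positions $h+1,\dots,2h+1$. Then $g\ge d_{h+1}-D$, unless $x$ or $y$ is among the first $h$ outsiders. That event has probability at most $2h/(n-h-1)\le1/7$, and it lowers this bound by at most $D$. So the mean of $g$ over block votes is at least
$$-\tfrac12d_{h+1}+\tfrac12\left(d_{h+1}-D-\tfrac D7\right)=-\tfrac47D .$$

If $D=0$, the lead votes make the overall mean positive. If $D>0$, the overall mean is at least $\frac45\theta D-\frac47(1-\theta)D$, which is positive because $\theta>5/12$. ∎

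For the smallest choice of $Q$, we can also control every candidate subset.

**Lemma 4.** *Let $K=\{p,a\}$ and $Q=\{pa,ap\}$. If $p\in S\subseteq C$ and $S\ne\{p,a\}$, then $p$ strictly dominates every other candidate in $(S,Q^*)$.*

*Proof.* Let $\ell=\|S\|$, $x\in S-\{p\}$, and $1\le t<\ell$. Lead votes and block votes are equally numerous. In a lead vote restricted to $S$, candidate $p$ is always among the top $t$, while $x$ is outside the top $t$ with probability $(\ell-t)/(\ell-1)$.

Let $\beta$ be the probability that a block vote restricted to $S$ has $x$ but not $p$ among the top $t$. It suffices to show that $\beta<(\ell-t)/(\ell-1)$. Each block vote begins with $ap$, or with $jap$ for an outsider $j$.

- If $t\ge3$, then $\beta=0$.
- If $t=2$, the event requires the second form of block vote, with $j,a\in S$. So $\beta\le\frac{\ell-2}{2(n-2)}<\frac{\ell-2}{\ell-1}$.
- If $t=1$, we need $\beta<1$. An outsider $x$ is below $p$ whenever the block is at the top. If $x=a$, then $S$ contains an outsider, and that outsider is sometimes first. ∎

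**Theorem 3.** *Let $\mathcal E$ be a scoring rule.*

1. *No containment in (X1) or (X2) holds under $\mathcal E$.*
2. *If $d^m$ is not the veto vector for some $m\ge31$, then only the universal containments hold under $\mathcal E$.*
3. *If $\mathcal E$ is veto, the containments that hold are the universal ones and those in (X3).*

Veto was classified in [3]. We include part 3 to make the dichotomy self-contained.

*Proof.* We proceed in four steps.

**Step 1: (X1) and (X3), when some $d^m$ with $m\ge31$ is not the veto vector.** Let $Q$ consist of the 23 votes
$$5\times pab,\qquad5\times pba,\qquad3\times apb,\qquad8\times abp,\qquad2\times bpa .$$
Here $p$ beats $a$ by 12 to 11 and beats $b$ by 13 to 10. The pairs $(N_1,N_2)$ of $a,p,b$ are $(11,16)$, $(10,15)$, and $(2,15)$, so $a$ strictly dominates both rivals. (Profiles in which a majority winner of all pairwise contests is positionally dominated are well known; see [7].) Since $10/23>5/12$, Lemma 3 applies with $n=m$.

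Let $W$ contain once each vote that has $a$ and $b$ in its top two positions. In $W$, their mean penalty is $d_2/2$. Every other candidate has a mean penalty that is positive and at least $d_2$. So the winners of $W$ are exactly $a$ and $b$.

Put $V=kQ^*+W$. For large $k$, candidate $p$ is secure in $V$ and beats every other candidate, while $a$ uniquely wins $(\{p,a,b\},V)$. The actions now behave as follows.

- Under PV-TE, $p$ always survives by Lemma 2, and it beats any other finalist. So $p$ is always the unique winner.
- Under PV-TP, the partition $(kQ^*,W)$ gives the final $\{p,a,b\}$, which $a$ wins uniquely.
- Under PC-TP, choosing $C_1=\{p,a,b\}$ eliminates $p$.

With focus $a$, this gives CC-PV-TP-UW $\not\subseteq$ CC-PV-TE-NUW, which refutes (X1). With focus $p$, it shows that neither DC-PV-TP-NUW nor DC-PC-TP-NUW is contained in DC-PV-TE-UW. Every destructive partition type other than the two PV-TE types contains one of those two sets. Also, Theorem 2 gives DC-PV-TE-UW $\not\subseteq$ DC-PV-TE-NUW. So no nonuniversal containment in (X3) holds.

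**Step 2: (X1) for the remaining rules.** Now $d^{31}$ is the veto vector. Over 31 candidates, let $W$ contain each vote beginning with $pq$ once, and take $V=2W$. Both $p$ and $q$ have penalty 0 in every vote, so $p$ never survives under PV-TE. Under PV-TP, the partition $(W,W)$ gives the final $\{p,q\}$, which $p$ wins uniquely.

**Step 3: (X2) for all rules.** It suffices to show DC-PC-TP-NUW $\not\subseteq$ DC-PV-TP-UW. We therefore need an election in which $p$ loses some candidate subset containing it, yet wins uniquely after every PV-TP partition. We use 33 candidates and write $d=d^{33}$.

*Case A: $d_{31}=0$.* The number $r$ of positive entries of $d$ is 1 or 2. Take $32/r$ votes whose last $r$ positions together contain each rival of $p$ exactly once. Fix a rival $a$, and rank it first in every vote except the one that penalizes it. Then $p$ loses $\{p,a\}$.

Each candidate is penalized by at most one vote. So each candidate has penalty 0 in some part of every voter partition, and the final is always $C$. There $p$ is the only candidate with total penalty 0.

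*Case B: $d_{31}>0$.* Fix distinct candidates $p,a,b$. Build $Q^*$ from $Q=\{pa,ap\}$ over the 32 candidates of $C-\{b\}$, and append $b$ at the bottom of every vote. By Lemma 3, applied to $(d_1,\dots,d_{32})$, the security inequalities hold for all rivals other than $b$. Each vote gives $b$ the largest penalty, so they also hold when $x$ or $y$ is $b$.

Let $W$ consist of seven votes that begin with the 30 outsiders in one fixed order. Three of them end with $abp$, two with $bpa$, and two with $pab$. Put $V=kQ^*+W$. Choose $k$ so large that $p$ is secure in $V$ and all the strict dominations of Lemma 4, for subsets of $C-\{b\}$, persist in $V$.

We first show that $p$ loses $\{p,a,b\}$. Write $d^3=(0,\delta,1)$. On this set, $Q^*$ consists of equally many votes $pab$ and $apb$, so it gives $p$ and $a$ equal penalties. The votes of $W$ give penalty $3+2\delta$ to $p$ and $2+2\delta$ to $a$.

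Next, $b$ wins no nonempty subcollection $V'$ of $V$. If $V'$ contains no vote of $W$, then $b$ is last in all its votes and loses. Otherwise, let $j$ be the outsider that heads the votes of $W$. It is above $b$ in every vote of $V$. Each vote of $W$ gives $j$ penalty 0 and gives $b$ at least $d_{31}>0$. So $j$ does strictly better than $b$ in $V'$.

Now take any voter partition, and let $F$ be its set of finalists under TP. By Lemma 2, $p\in F$.

- If a part is empty, then $F=C$, and $p$ wins uniquely by Lemma 2.
- If $F=\{p,a\}$, then the two tie in $kQ^*$, and $p$ beats $a$ by 4 to 3 in $W$. So $p$ wins uniquely.
- In every other case $b\notin F$ and $F\neq\{p,a\}$, so $p$ strictly dominates all other finalists by the choice of $k$.

Steps 1–3 and Theorem 1 prove parts 1 and 2.

**Step 4: (X3) under veto.** Consider an instance outside DC-PV-TE-NUW. Then $p$ uniquely wins a part of every voter partition. By the proof of Theorem 2, there are at most two candidates. If there are two, the partition $(V,\emptyset)$ shows that $p$ beats its rival. Thus $p$ uniquely wins every candidate subset containing it, and it is the unique winner after every partition of any kind. The instance lies in no destructive partition type.

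Hence each destructive partition type is contained in DC-PV-TE-NUW, and so also in DC-PV-TE-UW. With part 1 and Theorem 1, this proves part 3. ∎

**Corollary 2.** *A pure scoring rule has a nonuniversal containment if and only if it is veto.*

*Proof.* Deleting an entry from a veto vector leaves a veto vector or a constant vector, and constant vectors are excluded. So a pure rule that uses the veto vector for all $m\ge31$ uses it for all $m\ge2$. Now apply Theorem 3. ∎

In particular, all 322 relationships are now determined for Borda, for the Dowdall rule $(1,\frac12,\dots,\frac1m)$, for $k$-approval with $k\ge1$, and for $k$-veto with $k\ge2$. The last two are understood as in Section 2.3.

### 4.3 Fixed Tie-Breaking

Fix a linear order on all candidate names. Let $\mathcal E'$ be the rule that elects the earliest $\mathcal E$-winner in that order.

**Theorem 4.** *If $\mathcal E$ respects positional dominance, then exactly 62 compatible pairs collapse under $\mathcal E'$. If $\mathcal E$ is a scoring rule, the other 260 pairs are incomparable.*

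*Proof.* Since $\mathcal E'$ never has two winners, UW agrees with NUW and TE agrees with TP, as was observed for Ranked Pairs in [5]. This gives ten collapsing pairs in Groups 1–4. With the universal collapses, it divides Group 5 into five classes of equal types: CC-PV, CC-PC, CC-RPC, and DC-PV, with four types each, and the eight destructive candidate-partition types. That makes $10+4\cdot6+28=62$ collapses.

The witnesses in Cases 1 and 3 of Theorem 1 work however ties are broken. The arguments for $E_2$, $E_3$, and $E_7$ use only subelections with unique winners, so they also remain valid. In $E_8'$, name the candidates so that $c$ precedes $p$. Then $p$ never survives a voter partition, and the successful candidate partition is unchanged.

Thus every remaining pair separates. Each is incomparable, except possibly that the destructive candidate-partition class is contained in the DC-PV class. We rule this out for a scoring rule $\mathcal E$.

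If $d^{31}$ is not the veto vector, use the election in Step 1 of Theorem 3. There $p$ survives every voter partition and beats any other finalist, but it loses $\{p,a,b\}$.

If $d^{31}$ is the veto vector, use 31 candidates, with $p$ earliest in the tie-breaking order, and a single vote beginning with $ap$. Then $p$ wins both parts of every voter partition, but it loses $\{p,a\}$. ∎

Table 2 collects the complete classifications. Under veto, (X3) turns one strict containment into a collapse and twenty incomparable pairs into strict containments.

**Table 2.** Relationships among the 322 compatible pairs.

| Voting rule | Collapses | Strict containments | Incomparable |
|---|---|---|---|
| Any pure scoring rule other than veto | 7 | 38 | 277 |
| Any scoring rule with a nonveto vector for some $m\ge31$ | 7 | 38 | 277 |
| Veto | 8 | 57 | 257 |
| Any scoring rule with fixed tie-breaking | 62 | 0 | 260 |

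## 5 Conclusions and Future Work

For rules that respect positional dominance, 321 of the 322 collapse questions have the same answer under every such rule. For scoring rules with nonincreasing, nonconstant vectors we have also answered the last one. For the pure rules among them we have determined every containment, and veto is the only one with any relationship beyond the universal ones.

Three directions remain. First, for a nonpure scoring rule that agrees with veto for all $m\ge31$, we have determined the collapses but not the other twenty containments in (X3). Second, allowing constant vectors on small candidate sets creates new collapses and needs its own classification. Third, the 23-vote election above shows that no Condorcet-consistent rule respects positional dominance. The nine cases that [5] leaves open for Copeland, Llull, and Schulze therefore lie outside our results.
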